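\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{assumption}[proposition]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Ran}{Ran}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\MKQ}{\mathrm P}
\newcommand{\RLS}{R^\star_{\mathrm{LS}}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cX}{\mathcal X}
\newcommand{\nn}{\mathsf n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Inverse entropy-regularized reinforcement learning\\ without transition or value models}
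\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In entropy-regularized inverse reinforcement learning, the expert's behaviour determines the reward only up to potential shaping. A canonical representative is the compatible reward of least norm under the expert's stationary law. This reward depends on the transition kernel, and existing guarantees require the kernel to be known or smooth. We show that it can be learned from one trajectory under arbitrary unknown dynamics, with no model for the kernel or for any value function. A class of rewards and a class of policies suffice. The reason is that the canonical reward solves an equation whose operator is the identity plus a skew-adjoint part, and that eligibility traces estimate this equation without double sampling. For classes of complexity $D$, discount factor $\gamma$ and mixing time $\tau$, the squared statistical error after $N$ steps is of order $((1-\gamma)^{-2}+\tau)D/N$. For convex reward classes, the squared approximation error is multiplied by $1/(1-\gamma^2)$. We prove that this factor is exactly optimal, and that the rate is minimax optimal when $\tau\ge3/(1-\gamma)$. Finally, no estimator is uniformly consistent if either class is removed, or if the trajectory is replaced by independent segments of a fixed length.
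\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Inverse reinforcement learning (IRL) asks for a reward under which observed behaviour is optimal \cite{NR00}. Its usual motivation is that the reward is a simpler object than the environment in which the agent acts. One would therefore like the number of demonstrations to depend on the complexity of the reward and of the behaviour, and not on that of the environment.

With entropy regularization, the expert policy $\pi^\star$ determines the reward up to a shaping term $f-\gamma\MKQ f$, where $\MKQ$ is the transition kernel \cite{NHR99,CCS21}. Belomestny, Naumov, Rubtsov and Samsonov \cite{BNRS} take as their target the compatible reward $\RLS$ of least norm under the stationary law $\rho^\star$ of the expert. They obtain fast rates for a reconstruction that uses the true $\MKQ$ and $\rho^\star$. Their data-driven estimator needs a transition density that is H\"older smooth in both arguments, and its error bound contains constants that grow polynomially with the dimension of a Galerkin approximation of the kernel.

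There is good reason to expect that some model of the dynamics is needed. The function $\RLS$ is a minimal Bellman residual, and a squared Bellman residual cannot be estimated without bias from a single successor of each state \cite{Baird95}, \cite[Section~11.6]{SB18}. The standard remedies require a class of value functions together with a completeness condition or a class of dual variables \cite{ASM08,ZHHJL22}. In offline reinforcement learning, a small class containing the target value function is known to be insufficient \cite{FKSX22}, even when whole trajectories are observed \cite{JRSW24}.

We show that the canonical reward escapes this obstruction. Suppose that $\pi^\star$ belongs to a finite class $\cF$ and $\RLS$ to a finite class $\cG$, and that rewards and log-policies are bounded. We construct an estimator from one trajectory of length $N$ such that, with probability at least $1-\delta$,
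\[
 \|\widehat R-\RLS\|_{\rho^\star}^2\lesssim
 \Big(\frac1{(1-\gamma)^2}+\tau\Big)\frac{\log(e|\cF||\cG|/\delta)}{N}.
\]
The kernel enters only through the mixing time $\tau$, and the error along the observed path does not involve $\tau$ either. The kernel may be discontinuous or deterministic, and the value function of $\RLS$ may be arbitrarily complicated.

The argument starts from the operator $\cA$ that sends a reward to its advantage function under the expert. This is an oblique projector whose kernel is the space of shaping terms. It follows that
\[
 (\Id+\cA-\cA^\ast)\RLS=\cA(\lambda\log\pi^\star),
\]
where $\lambda$ is the temperature. The reward is the only unknown in this equation. The symmetric part of the operator is the identity, so the equation remains well posed on every class of rewards. The bilinear form of $\cA$ is an expectation along a single path.

\paragraph{Literature overview}
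Least-norm representatives of shaping classes were studied as tools for comparing rewards in \cite{JHG22,STARC}; their estimation from demonstrations is the subject of \cite{BNRS}. Another line of work fixes the reward of an anchor action or anchor policy \cite{Geng20}. The guarantees of \cite{LKB25} for that problem pass through the estimation of a $Q$-function, under coverage and approximate Bellman completeness. Those of \cite{HLBK26} assume realizable primal and dual classes and give squared errors of order $N^{-1/2}$. Fast rates for linear rewards are proved in \cite{SK26} for a criterion that involves the optimal soft value of each candidate reward, and hence the kernel. For the different problem of evaluating a given policy, \cite{LK26} shows that realizability of the occupancy ratio alone is enough. We know of no earlier guarantee for $\RLS$ that dispenses with models for both the kernel and the value function.

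Several of our ingredients are classical. The passage from an oblique to an orthogonal projector through a skew-adjoint correction is the device of Kerzman and Stein \cite{KS78}, who used it to express the Szeg\H o projector through the Cauchy integral. Traces of action-centred functions come from policy-gradient estimation \cite{BB01}. Advantages are estimated without value functions in \cite{PGNS22}, and the stationary norm of the advantage function is studied in \cite{Oll25}. The factor $1/(1-\gamma^2)$ is familiar from projected Bellman equations \cite{TVR99}, which are treated as variational inequalities in \cite{Ber11}; optimality of approximation factors in that setting is studied in \cite{MPW20,AJS23}. Our concentration argument combines forward and reversed martingales, in the spirit of \cite{LZ88}, with offset inequalities of the kind used in \cite{LRS15,ZT22}. Our impossibility results hide a small chain in a large state space, as in \cite{FKSX22,JRSW24}.

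\paragraph{Main contributions.}
\begin{enumerate}[label=\textup{(\roman*)}]
\item We derive a strongly monotone equation for $\RLS$ and an estimator that uses neither a transition model nor a value function (Proposition~\ref{prop:KS}, Algorithm~\ref{alg:main}).
\item We prove an oracle inequality for general, possibly misspecified, policy and reward classes under arbitrary dynamics (Theorem~\ref{thm:main}). For a convex reward class the estimator is computed by a short sequence of convex quadratic programs (Proposition~\ref{prop:iteration}).
\item We show that the statistical term is minimax optimal when the bound on the mixing time is at least three times the effective horizon (Theorem~\ref{thm:rate}), and that the approximation factor $1/(1-\gamma^2)$ cannot be lowered by any estimator (Theorem~\ref{thm:factor}).
\item We show that the reward class, the policy class and long trajectories are each necessary (Theorem~\ref{thm:necessary}).
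\end{enumerate}
These results concern a chosen representative of the shaping class; the expert's own reward remains only partially identified. The method also covers representatives selected by other smooth, strongly convex criteria (Theorem~\ref{thm:convex}).

\paragraph{Paper organization.}
Section~\ref{sec:setup} fixes the model. Section~\ref{sec:irl} derives the equation and the estimator. Section~\ref{sec:guarantees} contains the upper bound and the matching lower bounds, and Section~\ref{sec:necessary} the impossibility results. Proofs and extensions are in the appendices.

\paragraph{Notation}
The letters $C,c$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. Total variation is normalized to lie in $[0,1]$. We write $\mathcal N(\epsilon,\mathcal U)$ for the covering number of a class $\mathcal U$ in the supremum norm, with centres in $\mathcal U$. For sequences, $\ip uv_N=N^{-1}\sum_{t=1}^Nu_tv_t$ and $\|u\|_N^2=\ip uu_N$. Finally,
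\[
 H:=\frac1{1-\gamma},\qquad \kappa^2:=\frac1{1-\gamma^2}\in[H/2,H].
\]

\section{Entropy-regularized reinforcement learning}
\label{sec:setup}

Let $\mathsf S$ be a standard Borel space and $\mathsf A$ a finite set with at least two elements. The discount factor $\gamma\in(0,1)$ and the temperature $\lambda>0$ are known. For a transition kernel $\MKQ$, write $\MKQ f(s,a)=\int f(s')\MKQ(ds'\mid s,a)$. The soft-optimal policy $\pi$ of a reward $R$ is determined by
\[
 Q=R+\gamma\MKQ V,\qquad V(s)=\lambda\log\sum_ae^{Q(s,a)/\lambda},\qquad \lambda\log\pi=Q-V.
\]

A \emph{model} consists of a kernel $\MKQ$, an expert policy $\pi^\star$ bounded away from zero, and a state distribution $d_\star$ that is invariant under them. All three are unknown. Set $\rho^\star(ds,a)=d_\star(ds)\pi^\star(a\mid s)$ and $r^\star=\lambda\log\pi^\star$. We observe the stationary chain $Z_t=(S_t,A_t)$, $t=1,\dots,N$, where
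\[
 S_1\sim d_\star,\qquad A_t\sim\pi^\star(\cdot\mid S_t),\qquad S_{t+1}\sim\MKQ(\cdot\mid Z_t).
\]
A function $x$ on $\mathsf S\times\mathsf A$ is identified with the sequence $x_t=x(Z_t)$, and a function of the state is also viewed as a function on $\mathsf S\times\mathsf A$. The mean and the centred part of $x$ are
\[
 \bar x(s):=\sum_a\pi^\star(a\mid s)x(s,a),\qquad \tilde x:=x-\bar x .
\]

\section{A monotone equation for the canonical reward}
\label{sec:irl}

\subsection{Compatible rewards and the advantage operator}

Define $\cM:L_2(d_\star)\to L_2(\rho^\star)$ by $\cM f=f-\gamma\MKQ f$. Stationarity gives $\|\cM f\|_{\rho^\star}\ge(1-\gamma)\|f\|_{d_\star}$, so $\Ran\cM$ is closed. The rewards that induce $\pi^\star$ form the affine space $r^\star+\Ran\cM$; see \cite{CCS21} and \cite[Proposition~3.1]{BNRS}. Following \cite[Definition~3.2]{BNRS}, the \emph{canonical reward} $\RLS$ is the element of this space with the least $L_2(\rho^\star)$-norm.

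For $x\in L_2(\rho^\star)$ put
\[
 Q_x(s,a):=\E\Big[\sum_{k\ge0}\gamma^kx(Z_{1+k})\Bigm|Z_1=(s,a)\Big],\qquad V_x:=\overline{Q_x},\qquad \cA x:=Q_x-V_x .
\]
The operator $\cA$ is bounded on $L_2(\rho^\star)$. Centring is an orthogonal projection, so
\begin{equation}\label{eq:form}
 \ip x{\cA y}_{\rho^\star}=\ip{\tilde x}{Q_y}_{\rho^\star}=\sum_{k\ge0}\gamma^k\,\E\big[\tilde x(Z_1)\,y(Z_{1+k})\big].
\end{equation}

\begin{proposition}\label{prop:KS}
A function $R\in L_2(\rho^\star)$ equals $\RLS$ if and only if
\begin{align}
 &\cA(R-r^\star)=0,\label{eq:forward}\\
 &\bar R(S_2)=\gamma\,\E[R(Z_1)\mid S_2].\label{eq:backward}
\end{align}
Moreover, for every $R\in L_2(\rho^\star)$, the residual $\Phi(R):=(\Id+\cA-\cA^\ast)R-\cA r^\star$ satisfies
\begin{equation}\label{eq:monotone}
 \Phi(\RLS)=0,\qquad \ip{\Phi(R)}{R-\RLS}_{\rho^\star}=\|R-\RLS\|_{\rho^\star}^2 .
\end{equation}
\end{proposition}

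\begin{proof}
From $Q_x=x+\gamma\MKQ V_x$ we get $\cA x=x-\cM V_x$, and telescoping gives $V_{\cM f}=f$. Hence
\[
 \ker\cA=\Ran\cM=\Ran(\Id-\cA).
\]
The canonical reward is characterized by $R-r^\star\in\Ran\cM$ and $R\perp\Ran\cM$. The first condition is \eqref{eq:forward}. The second is \eqref{eq:backward}, because $\ip R{\cM f}_{\rho^\star}=\E[f(S_2)\{\bar R(S_2)-\gamma R(Z_1)\}]$. It is also equivalent to $(\Id-\cA^\ast)R=0$. Adding this equation to \eqref{eq:forward} gives $\Phi(\RLS)=0$. The last identity follows since $\cA-\cA^\ast$ is skew-adjoint.
\end{proof}

By \eqref{eq:monotone}, a wrong candidate $R$ is exposed by the test function $R-\RLS$, which is a difference of two candidates. No further class of test functions is needed.

\subsection{Policy estimation and reward reconstruction from traces}

Let $\cF$ be a class of policies and $\cG$ a class of rewards. Let $\widehat\pi$ minimize the empirical loss $\widehat L_N(\pi)=-N^{-1}\sum_t\log\pi(A_t\mid S_t)$ over $\cF$, and set $\widehat r=\lambda\log\widehat\pi$. The \emph{trace} of a function $x$ is the sequence
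\begin{equation}\label{eq:trace}
 \widehat e_0[x]=0,\qquad
 \widehat e_t[x]=\gamma\,\widehat e_{t-1}[x]+x(Z_t)-\sum_a\widehat\pi(a\mid S_t)\,x(S_t,a).
\end{equation}
In view of \eqref{eq:form}, we estimate $\ip{\Phi(R)}x_{\rho^\star}$ by
\[
 \widehat\Phi(R;x):=\ip{\widehat e[x]}{R-\widehat r}_N+\ip x{R-\widehat e[R]}_N .
\]
Two candidates are compared at their midpoint, and we select the candidate whose worst comparison is best:
\begin{equation}\label{eq:estimator}
 \widehat R\in\argmin_{R\in\cG}\max_{g\in\cG}\widehat{\mathcal E}(R,g),\qquad
 \widehat{\mathcal E}(R,g):=\widehat\Phi\Big(\frac{R+g}2;R-g\Big).
\end{equation}
Minimizers are chosen measurably. Both stages use the same trajectory, and neither requires knowledge of the mixing time.

\begin{algorithm}[H]
\caption{Reward reconstruction from traces}\label{alg:main}
\begin{algorithmic}[1]
\Require Trajectory $(Z_t)_{t=1}^N$, classes $\cF$ and $\cG$, parameters $\gamma$ and $\lambda$.
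\State Fit $\widehat\pi\in\cF$ by maximum likelihood and put $\widehat r=\lambda\log\widehat\pi$.
\State Define the traces by \eqref{eq:trace}.
\State \Return a solution $\widehat R$ of \eqref{eq:estimator}.
\end{algorithmic}
\end{algorithm}

\section{Statistical guarantees under arbitrary dynamics}
\label{sec:guarantees}

\subsection{A general upper bound}

\begin{assumption}\label{ass:bounded}
The classes $\cF$ and $\cG$ are non-empty and compact in the supremum norm. There are $\alpha,B>0$ with $\lambda\log(1/\alpha)\le B$ such that $\pi\ge\alpha$ for all $\pi\in\cF\cup\{\pi^\star\}$ and $|g|\le B$ for all $g\in\cG\cup\{\RLS\}$.
\end{assumption}

\begin{assumption}\label{ass:mixing}
There is $\tau\in\mathbb N$ such that, for all $n\ge1$ and all $(s,a)$, the law of $Z_{1+n}$ given $Z_1=(s,a)$ is within $4^{-\lfloor n/\tau\rfloor}$ of $\rho^\star$ in total variation.
\end{assumption}

The complexity of the two classes is measured by
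\[
 D:=1+\log\mathcal N(\alpha/N,\cF)+\log\mathcal N(B/N,\cG),
\]
and the misspecification of the policy class by
\[
 \Delta_N:=\big(\widehat L_N(\widehat\pi)-\widehat L_N(\pi^\star)\big)_+,\qquad
 \Delta(\cF):=\min_{\pi\in\cF}\E\,\KL\big(\pi^\star(\cdot\mid S_1)\mid\pi(\cdot\mid S_1)\big).
\]
Both of the last two quantities vanish if $\pi^\star\in\cF$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:bounded} hold, and let $\eta\in(0,1]$ and $\delta\in(0,1)$. Put $C_\cG=1+\eta$ if $\cG$ is convex, and let $C_\cG$ be a sufficiently large absolute constant otherwise.
\begin{enumerate}[label=\textup{(\roman*)}]
\item With probability at least $1-\delta$,
\[
 \|\widehat R-\RLS\|_N^2\le\frac{C_\cG}{1-\gamma^2}\min_{g\in\cG}\|g-\RLS\|_N^2
 +\frac{CB^2H^2}\eta\Big(\Delta_N+\frac{D+\log(1/\delta)}N\Big).
\]
\item If Assumption~\ref{ass:mixing} also holds, then
\[
 \E\|\widehat R-\RLS\|_{\rho^\star}^2\le\frac{C_\cG}{1-\gamma^2}\min_{g\in\cG}\|g-\RLS\|_{\rho^\star}^2
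 +\frac{CB^2}\eta\Big(H^2\Delta(\cF)+\frac{(H^2+\tau)D}N\Big).
\]
\item If, in addition, $\pi^\star\in\cF$ and $\RLS\in\cG$, then with probability at least $1-\delta$,
\[
 \|\widehat R-\RLS\|_{\rho^\star}^2\le CB^2(H^2+\tau)\,\frac{D+\log(1/\delta)}N .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Part (i) does not even require ergodicity. Of the two terms of $\widehat\Phi(\RLS;x)$, the first is controlled by a forward martingale that comes from \eqref{eq:forward}, and the second by a reversed martingale that comes from \eqref{eq:backward}. Mixing is used only to pass from the observed path to $\rho^\star$. This is why $\tau$ and $H^2$ are added rather than multiplied.

\begin{remark}
If $Z_1$ has a density $q$ with respect to $\rho^\star$, then by the Cauchy--Schwarz inequality (i) and (iii) hold with probability at least $1-\|q\|_{\rho^\star}\sqrt\delta$.
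\end{remark}

\begin{remark}
Nonparametric rates follow by taking nets. For instance, let $\mathsf S=[0,1]^d$, and let $r^\star(\cdot,a)$ and $\RLS(\cdot,a)$ lie in a fixed $\beta$-H\"older ball. Nets of radius $\epsilon$ for the admissible $r^\star$ and $\RLS$ have $D=O(\epsilon^{-d/\beta})$, and $\Delta(\cF)\le\epsilon^2/(2\lambda^2)$ by \cite[Lemma~B.2]{BNRS}. Part (ii) then gives the rate $N^{-2\beta/(2\beta+d)}$, with no regularity of the kernel or of the value function.
\end{remark}

\subsection{Computation for convex classes}

Let $\cG$ be convex, take any $R_0\in\cG$, and iterate
\begin{equation}\label{eq:iteration}
 R_{k+1}\in\argmin_{g\in\cG}\Big\{\tfrac12\|g-R_k\|_N^2+\beta_0\,\widehat\Phi(R_k;g)\Big\},\qquad \beta_0:=\frac{1-\gamma^2}3 .
\end{equation}

\begin{proposition}\label{prop:iteration}
Let Assumption~\ref{ass:bounded} hold and let $\cG$ be convex. With probability at least $1-\delta$, for all $k\ge0$,
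\[
 \|R_k-\widehat R\|_N^2\le4B^2e^{-\beta_0k/3}+CB^2H^2\Big(\Delta_N+\frac{D+\log(1/\delta)}N\Big).
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:iteration}.
\end{proof}

Thus $O(H\log N)$ steps reach the statistical accuracy. For rewards $\theta^\top\psi$ with a feature vector $\psi$, we have $\widehat\Phi(\theta^\top\psi;\vartheta^\top\psi)=\vartheta^\top\{(G+E-E^\top)\theta-b\}$, where
\[
 G=\frac1N\sum_t\psi_t\psi_t^\top,\qquad E=\frac1N\sum_t\widehat e_t[\psi]\psi_t^\top,\qquad b=\frac1N\sum_t\widehat e_t[\psi]\,\widehat r_t .
\]
Given $\widehat\pi$, these are formed in one pass over the data. We make no computational claim for non-convex classes.

\subsection{Minimax lower bounds}

In the lower bounds, $\check R$ ranges over all estimators. They may depend on the classes and need not take values in $\cG$.

\begin{theorem}\label{thm:rate}
Let $\gamma\ge1/2$, and let $p\ge1$, $\tau\ge3H$ and $N\ge p\,(H^3\vee\tau)$ be integers. There are finite state and action spaces and classes with $|\cF|,|\cG|\le2^p$, satisfying the bounds of Assumption~\ref{ass:bounded} with $\alpha=1/3$ and $B=2\lambda$, such that
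\[
 \inf_{\check R}\sup\E\|\check R-\RLS\|_{\rho^\star}^2\ge cB^2\,\frac{(H^2+\tau)\,p}N .
\]
The supremum is over models that satisfy Assumption~\ref{ass:mixing}, $\pi^\star\in\cF$ and $\RLS\in\cG$. The lower bound $cB^2H^2p/N$ can be achieved with $|\cF|=1$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

This matches Theorem~\ref{thm:main} up to an absolute constant. The horizon does not appear in the bound of \cite[Theorem~4.5]{BNRS}, which uses the true kernel, so $H^2$ is the cost of not knowing the dynamics. We do not determine the optimal dependence on $H$ when $\tau\ll H$.

For the approximation factor, take $\mathsf S=[0,1)$, $\mathsf A=\{-1,1\}$ and the known policy $\pi^\star(1\mid s)=2/3$. Let $\mathfrak M_\tau$ be the set of models with this policy and uniform $d_\star$ that satisfy Assumption~\ref{ass:mixing} and $|\RLS|\le2\lambda$.

\begin{theorem}\label{thm:factor}
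Let $\tau\ge2$ and $\cG=\{t\,\tilde r^\star:0\le t\le1\}$. Suppose that a number $K$ and estimators $\check R_N$ satisfy
\[
 \limsup_{N\to\infty}\ \sup_{\mathfrak M_\tau}\Big\{\E\|\check R_N-\RLS\|_{\rho^\star}^2-K\min_{g\in\cG}\|g-\RLS\|_{\rho^\star}^2\Big\}\le0 .
\]
Then $K\ge(1-\gamma^{2\tau})/(1-\gamma^2)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:factor}.
\end{proof}

Theorem~\ref{thm:main}(ii) holds for every $\eta$ with the same estimator. Hence $\widehat R$ satisfies this condition with $K=1/(1-\gamma^2)$ for every $\tau$, and no smaller number has that property.

\section{Necessity of the two classes and of trajectories}
\label{sec:necessary}

Algorithm~\ref{alg:main} uses a reward class, a policy class and a long path. Without any one of them, the minimax risk does not tend to zero.

\begin{theorem}\label{thm:necessary}
The following bounds hold for every sample size. In \textup{(ii)} and \textup{(iii)}, the family of models does not depend on the sample size, and its members satisfy $\pi^\star\ge1/6$, $|\RLS|\le2\lambda$ and Assumption~\ref{ass:mixing} with a common $\tau$.
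\begin{enumerate}[label=\textup{(\roman*)}]
\item \emph{No reward class.} Although the policy in $\mathfrak M_2$ is known,
\[
 \inf_{\check R}\sup_{\mathfrak M_2}\E\|\check R-\RLS\|_{\rho^\star}^2\ge c\lambda^2\gamma^2 .
\]
\item \emph{No policy class.} There are a class $\cG$ of two rewards and a family of models with $\RLS\in\cG$ whose minimax risk is at least $c_\gamma\lambda^2$, where $c_\gamma>0$ depends only on $\gamma$.
\item \emph{No long trajectory.} Let $L\ge2$, and let the data be any number of independent copies of $(Z_1,\dots,Z_L)$. There are a class $\cG$ of two rewards and a family of models with $\RLS\in\cG$ and a common known policy whose minimax risk is at least $c\lambda^2\gamma^{2L}/L^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendices~\ref{app:factor}--\ref{app:windows}.
\end{proof}

In (i), the expert is soft-optimal for the reward $r^\star$, whose soft $Q$-function is constant in the state. Smoothness of the soft $Q$-function, which yields the rate in \cite[Theorem~4.8]{BNRS} when the kernel is known, therefore yields no rate at all when it is unknown. The case $L=2$ of (iii) covers independent transitions. On that family one trajectory gives risk $O(1/N)$, while no number of independent transitions gives a small risk. For off-policy evaluation under realizability, by contrast, hard instances with transitions can be converted into hard instances with trajectories \cite{JRSW24}.

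\appendix

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

Dividing all rewards and $\lambda$ by $B$, we assume $B=1$. In this appendix, norms and inner products without a subscript are the empirical ones. Set
\[
 \ell:=D+\log(1/\delta),\qquad \varepsilon^2:=H^2\Big(\Delta_N+\frac\ell N\Big),\qquad \nn(x):=\eta\|x\|^2+\frac{\varepsilon^2}\eta .
\]
The bilinear form $\widehat\Omega(x,y):=\ip{\widehat e[x]}y-\ip x{\widehat e[y]}$ is antisymmetric, and the definitions give
\begin{align}
 \widehat\Phi(R;x)&=\widehat\Phi(g;x)+\ip x{R-g}+\widehat\Omega(x,R-g),\label{eq:affine}\\
 \widehat{\mathcal E}(R,g)&=\widehat\Phi(R;R-g)-\tfrac12\|R-g\|^2=\widehat\Phi(g;R-g)+\tfrac12\|R-g\|^2.\label{eq:game}
\end{align}

\subsection{Exponential inequalities and the policy estimator}

\begin{lemma}\label{lem:exp}
Let $(\mathscr F_t)_{t\ge0}$ be a filtration and let $b,v>0$.
\begin{enumerate}[label=\textup{(\alph*)}]
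\item Let $\xi_t$ be martingale differences with $|\xi_t|\le b$, and let $p_t$ be predictable. For $\theta>0$, with probability at least $1-2e^{-v}$,
\[
 |\ip p\xi|\le\theta\|p\|^2+\frac{b^2v}{2\theta N}.
\]
\item Let $X_t,U_t$ be adapted, with $|X_t|,|U_t|\le b$, $U_0=0$ and $\E[X_t+U_t\mid\mathscr F_{t-1}]=U_{t-1}$. For $0<\theta\le1/(4b)$, with probability at least $1-3e^{-v}$,
\[
 \Big|\sum_{t=1}^NX_t\Big|\le2\theta\sum_{t=1}^N\big(X_t^2+|X_tU_t|\big)+\frac v\theta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Hoeffding's lemma, $\exp\sum_{t\le n}(sp_t\xi_t-s^2b^2p_t^2/2)$ is a supermartingale. Take $s=\pm2\theta/b^2$ and apply Markov's inequality.

(b) For $|x|,|y|\le1/4$,
\[
 \log\frac{1+x+y}{1+y}\ge\frac x{1+y}-\frac{x^2}{(1+y)^2}\ge x-2x^2-2|xy|.
\]
Taking $x=\theta X_n$ and $y=\theta U_n$ shows that
\[
 (1+\theta U_n)\exp\sum_{t\le n}\big\{\theta X_t-2\theta^2(X_t^2+|X_tU_t|)\big\}
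\]
is a supermartingale started at $1$. Its first factor is at least $3/4$. Apply Markov's inequality, and repeat with $(-X,-U)$.
\end{proof}

Put $h_t(\pi)^2:=\sum_a\big(\sqrt{\pi(a\mid S_t)}-\sqrt{\pi^\star(a\mid S_t)}\big)^2$ and $h_t:=h_t(\widehat\pi)\ge0$.

\begin{lemma}\label{lem:policy}
With probability at least $1-\delta/2$, we have $\|h\|^2+\|\widehat r-r^\star\|^2\lesssim\varepsilon^2/H^2$. Moreover, $\E\Delta_N\le\Delta(\cF)+1/N$.
\end{lemma}

\begin{proof}
Fix $\pi\in\cF$ and let $l_t=\log\{\pi^\star(A_t\mid S_t)/\pi(A_t\mid S_t)\}$. Conditionally on $Z_1,\dots,Z_{t-1},S_t$,
\[
 \E e^{-l_t/2}=1-h_t(\pi)^2/2\le e^{-h_t(\pi)^2/2},\qquad
 \E\big[e^{-l_t/2}\cosh(l_t/2)\big]=\E\,\frac{1+e^{-l_t}}2=1 .
\]
By Markov's inequality and a union bound, with probability at least $1-\delta/2$ every $\pi$ in a minimal $(\alpha/N)$-net satisfies
\[
 \max\Big\{\tfrac12\sum_th_t(\pi)^2,\ \sum_t\log\cosh(l_t/2)\Big\}\le\tfrac12\sum_tl_t+C\ell .
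\]
Passing from the nearest net point to $\widehat\pi$ changes $\log\pi$ by at most $1/N$, and hence each sum by $O(1)$. For $\pi=\widehat\pi$ we have $\sum_tl_t\le N\Delta_N$.

Let $\Lambda=\log(1/\alpha)\ge\log2$, so that $|l_t|\le\Lambda$. Integrating $\tanh x\ge x/(1+x)$, $x\ge0$, gives $l_t^2\le(8+4\Lambda)\log\cosh(l_t/2)$. Since $\lambda^2(8+4\Lambda)\lesssim\lambda^2\Lambda^2\le1$, the first claim follows.

For the second claim, let $\pi$ attain $\Delta(\cF)$ and put $Y=N^{-1}\sum_tl_t$. Then $\Delta_N\le Y_+$ and $\E Y=\Delta(\cF)$. Also $\E e^{-NY}=1$, which implies $\E Y_-\le1/N$.
\end{proof}

\subsection{Uniform control of the traces}

\begin{proposition}\label{prop:traces}
Let $\cX$ be a deterministic class of functions bounded by $8$, with $\log\mathcal N(4/N,\cX)\le3D$. Fix $u\in\Ran\cM$ and $w\perp\Ran\cM$ with $|u|\le2$ and $|w|\le1$. For each $\eta\in(0,1]$, with probability at least $1-\delta$, all $x,y\in\cX$ satisfy
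\begin{align}
 |\ip{\widehat e[x]}{u+r^\star-\widehat r}|&\lesssim\nn(x),\label{eq:a}\\
 |\ip x{w-\widehat e[w]}|&\lesssim\nn(x),\label{eq:b}\\
 2|\widehat\Omega(x,y)|&\le\kappa^2\|x\|^2+\gamma^2\|y\|^2+C\{\nn(\kappa x)+\nn(y)\}.\label{eq:c}
\end{align}
\end{proposition}

\begin{proof}
Moving $x$ and $y$ by $4/N$ in the supremum norm changes every term by $O(H/N)=O(\varepsilon^2)$. It is therefore enough to treat a minimal net. We apply Lemma~\ref{lem:exp} a bounded number of times to each pair of net points, with $v=C\ell$. For large $C$, these inequalities and that of Lemma~\ref{lem:policy} hold together with probability at least $1-\delta$.

Let $e[x]$ be the trace \eqref{eq:trace} with $\pi^\star$ in place of $\widehat\pi$. Put $p_t[x]=\gamma e_{t-1}[x]$, so that $e[x]=p[x]+\tilde x$, $\|p[x]\|\le\gamma\|e[x]\|$ and $|e_t[x]|\le16H$. For the filtration $\sigma(Z_1,\dots,Z_t,S_{t+1})$, the $\tilde x_t$ are martingale differences, while $\bar x_t$ and $p_t[x]$ are predictable.

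\emph{Step 1: the size of a trace.}
Square $e_t=\gamma e_{t-1}+\tilde x_t$ and sum over $t$ to get
\[
 \kappa^{-2}\|e[x]\|^2\le\|\tilde x\|^2+2\ip{p[x]}{\tilde x}.
\]
Also $\|\bar x\|^2+\|\tilde x\|^2=\|x\|^2-2\ip{\bar x}{\tilde x}$. Apply Lemma~\ref{lem:exp}(a) to the two inner products, with $\theta=\eta/(4\kappa^2)$ and $\theta=\eta/4$ respectively. Since $(1-\eta/2)^{-1}\le1+\eta$, we obtain
\begin{align}
 \|e[x]\|^2&\le(1+\eta)\kappa^2\|\tilde x\|^2+C\varepsilon^2/\eta,\label{eq:energy}\\
 \|\bar x\|^2+\|\tilde x\|^2&\le(1+\eta)\|x\|^2+C\ell/(\eta N).\label{eq:pyth}
\end{align}
In particular,
\begin{equation}\label{eq:small}
 \frac\eta H\big(\|e[x]\|^2+\|\bar x\|^2\big)\lesssim\nn(x).
\end{equation}

\emph{Step 2: the forward term.}
Write $u=f-\gamma\MKQ f$. Then $f=V_u$, so $|f|\le2H$ almost everywhere. Let $X_t=e_t[x]u_t$ and $U_t=\gamma e_t[x]\,\MKQ f(Z_t)$, with $U_0=0$. Then $X_t+U_t=e_t[x]f(S_t)$. Averaging first over $A_t$ and then over $S_t$ gives
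\[
 \E[X_t+U_t\mid Z_1,\dots,Z_{t-1}]=U_{t-1}.
\]
Furthermore, $|X_t|,|U_t|\le32H^2$ and $X_t^2+|X_tU_t|\le8He_t[x]^2$. Lemma~\ref{lem:exp}(b) with $\theta=\eta/(128H^2)$ and \eqref{eq:small} yield
\begin{equation}\label{eq:a0}
 |\ip{e[x]}u|\lesssim\frac\eta H\|e[x]\|^2+\frac{H^2\ell}{\eta N}\lesssim\nn(x).
\end{equation}

\emph{Step 3: the backward term.}
The sequence $q=w-e[w]$ satisfies $q_1=\bar w_1$ and, for $t\ge2$,
\[
 q_t=\gamma q_{t-1}+\xi_t,\qquad \xi_t:=\bar w(S_t)-\gamma w(Z_{t-1}).
\]
With $G_t=\sum_{j=t}^N\gamma^{j-t}x_j$, it follows that
\[
 \sum_{t=1}^Nx_tq_t=\bar w_1G_1+\sum_{t=2}^N\xi_tG_t .
\]
As in the proof of Proposition~\ref{prop:KS}, $w\perp\Ran\cM$ means that $\E[\xi_t\mid S_t]=0$. Given $S_t$, the pair $Z_{t-1}$ is independent of $(A_t,Z_{t+1},\dots,Z_N)$. Hence $\E[\xi_t\mid Z_t,\dots,Z_N]=0$. In reversed time, the $\xi_t$ are thus martingale differences bounded by $2$, and the $G_t$ are predictable. Young's convolution inequality gives $\|G\|\le H\|x\|$, and $|\bar w_1G_1|\le8H$. Lemma~\ref{lem:exp}(a) with $\theta=\eta/H^2$ yields
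\begin{equation}\label{eq:b0}
 |\ip x{w-e[w]}|\lesssim\nn(x).
\end{equation}

\emph{Step 4: the antisymmetric form.}
Expanding, we find
\[
 \ip{e[x]}y-\ip x{e[y]}=\ip{p[x]}{\bar y}-\ip{\bar x}{p[y]}+\ip{p[x]-\bar x}{\tilde y}-\ip{p[y]-\bar y}{\tilde x}.
\]
By Lemma~\ref{lem:exp}(a) with $\theta=\eta/H$ and \eqref{eq:small}, the last two terms are $O(\nn(x)+\nn(y))$. For the first two,
\[
 2|\ip{p[x]}{\bar y}|\le\|e[x]\|^2+\gamma^2\|\bar y\|^2,\qquad
 2|\ip{\bar x}{p[y]}|\le\kappa^2\|\bar x\|^2+\gamma^2\kappa^{-2}\|e[y]\|^2 .
\]
By \eqref{eq:energy} and \eqref{eq:pyth}, the right-hand sides add up to at most
\[
 (1+\eta)^2\big(\kappa^2\|x\|^2+\gamma^2\|y\|^2\big)+C\varepsilon^2/\eta .
\]
This proves \eqref{eq:c} with $e$ in place of $\widehat e$.

\emph{Step 5: the estimated policy.}
We have $\widehat e_t[x]-e_t[x]=\sum_{j\le t}\gamma^{t-j}b_j[x]$, where
\[
 b_t[x]:=\sum_a(\pi^\star-\widehat\pi)(a\mid S_t)\,x(S_t,a).
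\]
The inequality $|\pi^\star-\widehat\pi|\le2\sqrt{\pi^\star}\,|\sqrt{\widehat\pi}-\sqrt{\pi^\star}|+|\sqrt{\widehat\pi}-\sqrt{\pi^\star}|^2$ and Cauchy--Schwarz give
\[
 |b_t[x]|\le2h_t\big(\overline{x^2}(S_t)\big)^{1/2}+8h_t^2 .
\]
Apply Lemma~\ref{lem:exp}(b) with $X_t=\overline{x^2}(S_t)-x_t^2$, $U_t=0$ and $\theta=1/256$. Since $X_t^2\le64(\overline{x^2}(S_t)+x_t^2)$, we get $N^{-1}\sum_t\overline{x^2}(S_t)\le3\|x\|^2+C\ell/N$. Lemma~\ref{lem:policy} gives $H\|h\|\lesssim\varepsilon$. Therefore every sequence $\zeta$ bounded by $8$ satisfies
\begin{equation}\label{eq:plugin}
 |\ip{\widehat e[x]-e[x]}\zeta|\le\frac{8H}N\sum_t|b_t[x]|\lesssim H\|h\|\big(\|x\|+\sqrt{\ell/N}+\|h\|\big)\lesssim\nn(x).
\end{equation}
Together with Step 4, this proves \eqref{eq:c}. Inequality \eqref{eq:a} follows from \eqref{eq:a0}, from \eqref{eq:plugin} with $\zeta=u+r^\star-\widehat r$, and from
\[
 |\ip{e[x]}{r^\star-\widehat r}|\le\frac\eta H\|e[x]\|^2+\frac H\eta\|r^\star-\widehat r\|^2\lesssim\nn(x).
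\]
Finally, $|b_t[w]|\le2h_t$, so $\|\widehat e[w]-e[w]\|\le2H\|h\|\lesssim\varepsilon$. With \eqref{eq:b0}, this proves \eqref{eq:b}.
\end{proof}

\subsection{The oracle inequality along the path}

Apply Proposition~\ref{prop:traces} with $u=\RLS-r^\star$, $w=\RLS$ and
\begin{equation}\label{eq:X}
 \cX=\big\{a(g-\RLS)-b(g'-\RLS):\ g,g'\in\cG,\ \ a,b\in\{0,\kappa^{-2},1,2\}\big\}.
\end{equation}
This class is bounded by $8$ and has a $(4/N)$-net of size at most $16\,\mathcal N(1/N,\cG)^2\le e^{3D}$. Adding \eqref{eq:a} and \eqref{eq:b} gives
\begin{equation}\label{eq:noise}
 |\widehat\Phi(\RLS;v)|\lesssim\nn(v),\qquad v\in\cX .
\end{equation}
Fix any $g\in\cG$ and put $x=g-\RLS$ and $y=\widehat R-\RLS$.

\paragraph{General classes.}
Let $v$ be a difference of two elements of $\cG$. By \eqref{eq:affine},
\[
 \widehat\Phi(g;v)=\widehat\Phi(\RLS;v)+\ip vx+\widehat\Omega(v,x).
\]
Inequality \eqref{eq:c} for the pair $(2x,v)$ bounds $|\widehat\Omega(v,x)|$ by $\kappa^2\|x\|^2+\|v\|^2/4+C\{\nn(\kappa x)+\nn(v)\}$. Take for $\eta$ a small absolute constant. Using \eqref{eq:noise} and $|\ip vx|\le\|v\|^2/24+6\|x\|^2$, we obtain
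\[
 |\widehat\Phi(g;v)|\le\tfrac13\|v\|^2+\Gamma,\qquad \Gamma:=C(\kappa^2\|x\|^2+\varepsilon^2).
\]
The two expressions in \eqref{eq:game} and the definition of $\widehat R$ now give
\[
 \tfrac16\|\widehat R-g\|^2-\Gamma\le\widehat{\mathcal E}(\widehat R,g)\le\max_{g'\in\cG}\widehat{\mathcal E}(g,g')\le\Gamma .
\]
Hence $\|y\|^2\le24\Gamma+2\|x\|^2$, which is (i) for general classes.

\paragraph{Convex classes.}
By \eqref{eq:game}, the continuous antisymmetric function $\widehat{\mathcal E}$ is convex in its first argument and concave in its second. By the minimax theorem its value on $\cG\times\cG$ is zero, so $\widehat{\mathcal E}(\widehat R,g')\le0$ for all $g'\in\cG$. Take $g'=\widehat R+t(g-\widehat R)$, divide by $t$ and let $t\downarrow0$. This gives
\begin{equation}\label{eq:VI}
 \widehat\Phi(\widehat R;g-\widehat R)\ge0,\qquad g\in\cG .
\end{equation}
Let $z=x-\kappa^{-2}y\in\cX$. Antisymmetry gives $\widehat\Omega(x-y,y)=\widehat\Omega(z,y)$. By \eqref{eq:VI}, \eqref{eq:affine}, \eqref{eq:noise} and \eqref{eq:c},
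\begin{align*}
 0&\le2\widehat\Phi(\RLS;x-y)+2\ip{x-y}y+2\widehat\Omega(z,y)\\
 &\le2\ip xy-2\|y\|^2+\kappa^2\|z\|^2+\gamma^2\|y\|^2+C\{\nn(\kappa x)+\nn(y)\}.
\end{align*}
Since $\kappa^2\|z\|^2=\kappa^2\|x\|^2-2\ip xy+(1-\gamma^2)\|y\|^2$, the cross terms cancel and
\[
 (1-C\eta)\|y\|^2\le(1+C\eta)\kappa^2\|x\|^2+C\varepsilon^2/\eta .
\]
Replacing $\eta$ by a small absolute multiple of itself proves (i).

\subsection{Transfer to the stationary norm}

Fix $g\in\cG$ and let $\phi=(g-\RLS)^2\in[0,4]$. Put $X_t=\rho^\star\phi-\phi(Z_t)$, $U_0=0$ and $U_t=\sum_{k\ge1}\E[X_{t+k}\mid Z_t]$ for $t\ge1$. The Markov property and stationarity give the conditional identity required in Lemma~\ref{lem:exp}(b). By Assumption~\ref{ass:mixing}, $|U_t|\le4\sum_{k\ge1}4^{-\lfloor k/\tau\rfloor}\le6\tau$. Thus
\[
 X_t^2+|X_tU_t|\le10\tau\big(\rho^\star\phi+\phi(Z_t)\big).
\]
Take $\theta=\eta/(60\tau)$ and a union bound over a $(1/N)$-net of $\cG$, and note that $(1+\eta/3)/(1-\eta/3)\le1+\eta$. With probability at least $1-\delta$,
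\begin{equation}\label{eq:transfer}
 \|g-\RLS\|_{\rho^\star}^2\le(1+\eta)\|g-\RLS\|_N^2+\frac{C\tau\ell}{\eta N}\qquad\text{for all }g\in\cG .
\end{equation}
Part (iii) follows from (i) and \eqref{eq:transfer} with $\eta=1$ and $\delta/2$ in place of $\delta$. For (ii), integrate the two tail bounds over $\delta$, with $\eta/3$ in place of $\eta$. Then use $\E\|g-\RLS\|_N^2=\|g-\RLS\|_{\rho^\star}^2$ for fixed $g$, and the bound on $\E\Delta_N$ from Lemma~\ref{lem:policy}. \qed

\section{Proof of Proposition \ref{prop:iteration}}
\label{app:iteration}

We keep the conventions of Appendix~\ref{app:main} and work on the event of Proposition~\ref{prop:traces} for the class \eqref{eq:X}, with a small absolute $\eta$. Put $y_k=R_k-\widehat R$ and $z=y_{k+1}-y_k$. First-order optimality in \eqref{eq:iteration}, tested against $\widehat R$, gives $\ip z{y_{k+1}}+\beta_0\widehat\Phi(R_k;y_{k+1})\le0$. By \eqref{eq:affine}, \eqref{eq:VI} and antisymmetry,
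\[
 \ip z{y_{k+1}}+\beta_0\ip{y_{k+1}}{y_k}+\beta_0\widehat\Omega(z,y_k)\le0 .
\]
Multiply by two, express the inner products through squared norms, and apply \eqref{eq:c}:
\[
 (1+\beta_0)\|y_{k+1}\|^2+(1-\beta_0)\big(\|z\|^2-\|y_k\|^2\big)\le\beta_0\Big(\tfrac32\kappa^2\|z\|^2+\tfrac32\|y_k\|^2+C\varepsilon^2\Big).
\]
Since $\frac32\beta_0\kappa^2=\frac12\le1-\beta_0$, the terms in $z$ can be dropped. As $(1+\beta_0/2)/(1+\beta_0)\le1-\beta_0/3$, we get
\[
 \|y_{k+1}\|^2\le(1-\beta_0/3)\|y_k\|^2+C\beta_0\varepsilon^2 .
\]
Iterating from $\|y_0\|^2\le4$ proves the claim. \qed

\section{Proof of Theorem \ref{thm:rate}}
\label{app:rate}

In this appendix and the next, we identify $\RLS$ by checking the two conditions of Proposition~\ref{prop:KS}. Condition \eqref{eq:forward} says that $Q_{R-r^\star}(s,a)$ does not depend on $a$. It holds automatically at a state where neither $R-r^\star$ nor the transition law depends on the action.

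Let $\pi_{-1}$ be the uniform law on $\{-1,1\}$, and let $\pi_1$ give mass $2/3$ to $1$. At a state where the expert plays $\pi_z$, $z=\pm1$, we have
\begin{equation}\label{eq:nu}
 \bar r^\star=\mathrm{const}+\nu z,\qquad \nu:=\tfrac\lambda2\KL(\pi_1\mid\pi_{-1}),
\end{equation}
so $\nu$ is an absolute multiple of $\lambda$. All the canonical rewards constructed below are bounded by $2\lambda$, as their formulas show.

We use Assouad's argument in the following form. Let the models be indexed by $\omega\in\{-1,1\}^p$. Suppose that $\rho^\star(j,a)\ge\mu_0$ at distinguished states $j=1,\dots,p$, and that the vector $\RLS(j,\cdot)$ depends only on $\omega_j$, its two values being at Euclidean distance at least $s_0$. Suppose also that flipping one coordinate changes the law of the data by at most $3/4$ in total variation. The squared distances from any vector to the two values add up to at least $s_0^2/2$. Averaging over $\omega$ and pairing neighbours therefore gives
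\begin{equation}\label{eq:assouad}
 \max_\omega\E_\omega\|\check R-\RLS\|_{\rho^\star}^2\ge p\mu_0s_0^2/16 .
\end{equation}
We give two families with $\mathsf A=\{-1,1\}$. In each, $\cF$ and $\cG$ are the sets of policies and canonical rewards that occur.

\paragraph{The horizon term.}
Let $q=1-\gamma$ and $\epsilon^2=pH/(6N)$, so that $\epsilon H\le1/\sqrt6$. There are $p$ hub states, where the expert plays uniformly, and two further states indexed by $z=\pm1$, where it plays $\pi_z$. From hub $j$, action $a$ leads to a state $z$ with $\E z=\epsilon\omega_ja$. At $z$ the chain stays with probability $\gamma$ and otherwise moves to a uniformly chosen hub. The policy is the same for all $\omega$. So is the invariant law, which gives mass $q/(p(1+q))$ to each hub and $1/(2(1+q))$ to each $z$.

After $n\ge1$ steps, the probability of being at a hub is within $q^n$ of its limit, all hubs are equally likely, and the masses of the two states $z$ differ by at most $\gamma^{n-1}$. The distance to equilibrium is thus at most $q^n+\gamma^{n-1}/2\le2e^{-n/H}$. Hence Assumption~\ref{ass:mixing} holds for $\tau\ge3H$.

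We look for the canonical reward in the form
\[
 R(j,a)=\theta\omega_ja,\qquad R(z,a)=bz+\tilde r^\star(z,a).
\]
Condition \eqref{eq:backward} holds at the hubs by symmetry. Given that the current state is $z$, the previous one was a hub with probability $q$, and in that case $\omega_ja$ has conditional mean $\epsilon z$. So \eqref{eq:backward} reads $b=\gamma(q\epsilon\theta+\gamma b)$. Condition \eqref{eq:forward} is automatic at the states $z$. By \eqref{eq:nu}, $V_{R-r^\star}(z)=\mathrm{const}+\kappa^2(b-\nu)z$, so at the hubs it reads $\theta+\gamma\epsilon\kappa^2(b-\nu)=0$. The solution is
\[
 \theta=\frac{\gamma\epsilon\kappa^2\nu}{1+q\gamma^2\epsilon^2\kappa^4}\ge\frac{\epsilon H\nu}8,\qquad b=\gamma q\epsilon\kappa^2\theta .
\]
Flipping $\omega_j$ affects only the transitions out of hub $j$. The divergence between the two path laws is at most
\[
 N\,\frac qp\,\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le\frac{3Nq\epsilon^2}p=\frac12 .
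\]
By Pinsker's inequality, \eqref{eq:assouad} applies with $\mu_0=q/(3p)$ and $s_0^2=8\theta^2$. The resulting bound is $q\theta^2/6\ge c\lambda^2H^2p/N$.

\paragraph{The mixing term.}
The states are $0,1,\dots,p$, and $d_\star(j)=\tau/(4N)$ for $j\ge1$. Whatever the action, the state is redrawn from $d_\star$ with probability $2/\tau$ and is otherwise unchanged. Assumption~\ref{ass:mixing} holds because $(1-2/\tau)^n\le4^{-n/\tau}$. The expert plays uniformly at $0$, and $\pi^\star(\omega_j\mid j)=2/3$. Actions do not affect the states, so $\tilde r^\star$ satisfies \eqref{eq:forward} and \eqref{eq:backward} and equals $\RLS$. State $j\ge1$ is visited with probability at most $d_\star(j)(1+2N/\tau)\le3/4$, which bounds the total variation between neighbours. Now \eqref{eq:assouad} with $\mu_0=\tau/(12N)$ and $s_0^2=2\lambda^2\log^22$ gives the bound $c\lambda^2\tau p/N$.

The family with the larger bound proves the theorem. \qed

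\section{Proofs of Theorems \ref{thm:factor} and \ref{thm:necessary}}

\subsection{Hiding a finite model}

Consider a model on a finite state space $\mathsf X$ with $d_\star>0$, and a surjective \emph{label} map $o:\mathsf X\to\mathsf O$. Let $\mu$ be the product of the stationary law of the label and Lebesgue measure on $[0,1)$.

\begin{lemma}\label{lem:lift}
For every $m\ge1$ there is a random model on $\mathsf S=\mathsf O\times[0,1)$, called a lift, with a random label-preserving map $\chi:\mathsf S\to\mathsf X$, such that the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every realization has invariant law $\mu$. Its policy and canonical reward are those of the finite model composed with $\chi$. It satisfies Assumption~\ref{ass:mixing} with any $\tau$ for which the finite model does.
\item Let the data consist of one or several independent stationary paths, with $n$ state--action pairs in total. Their law, averaged over the lift, is within $n^2/m$ in total variation of the law of $((o(X_i),\xi_i),A_i)_{i\le n}$. Here $(X_i,A_i)$ are data from the finite model, and the $\xi_i$ are independent uniform variables, independent of those data.
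\end{enumerate}
\end{lemma}

\begin{proof}
For $v\in\mathsf O$, choose a step function $F_v:[0,1)\to o^{-1}(v)$ that maps Lebesgue measure to $d_\star(\cdot\mid o=v)$. Draw independent uniform variables $\omega_0,\dots,\omega_{m-1}$ and set
\[
 \chi(v,\xi)=F_v\big(\{m\xi+\omega_{\lfloor m\xi\rfloor}\}\big),
\]
where braces denote the fractional part. Then $\chi$ maps $\mu$ to $d_\star$. At $s$ the expert acts as at $\chi(s)$. From $(s,a)$, draw $x'\sim\MKQ(\cdot\mid\chi(s),a)$ and then $s'\sim\mu(\cdot\mid\chi=x')$.

The process $(\chi(S_t),A_t)$ is the finite chain. Given this process, the states are independent, with laws $\mu(\cdot\mid\chi=X_t)$. Hence \eqref{eq:forward}, \eqref{eq:backward} and the mixing bounds carry over, which proves (a).

The second coordinate of the $i$th observed state can be written as $(J_i+\{Y_i-\omega_{J_i}\})/m$. Here the $J_i$ are independent and uniform on $\{0,\dots,m-1\}$, and $Y_i$ is uniform on $F_{o(X_i)}^{-1}(X_i)$. The $J_i$ are distinct with probability at least $1-n^2/m$. Given distinct $J_i$, the finite data and the $Y_i$, the fractional parts are independent and uniform. This proves (b).
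\end{proof}

Clipping an estimator to $[-2\lambda,2\lambda]$ does not increase its loss in our models. We therefore assume that estimators are clipped. Losses are then bounded, and Lemma~\ref{lem:lift}(b) lets us pass to the limit $m\to\infty$ for a fixed sample size.

Suppose now that two finite models have policies bounded below by $1/6$ and give the same law to the observed labels and actions. Suppose that their canonical rewards $R_1,R_2$ depend on the state only through its label. Then all their lifts have $\RLS\in\cG:=\{R_1,R_2\}$, and in all of them $\rho^\star$ dominates $\rho_0:=\frac16\,\mu\otimes(\text{counting measure})$. The limiting laws of the data coincide. Hence every estimator satisfies
\begin{equation}\label{eq:twopoint}
 \sup_{\text{lifts}}\E\|\check R-\RLS\|_{\rho^\star}^2\ge\tfrac14\|R_1-R_2\|_{\rho_0}^2\ge\tfrac1{24}\|R_1-R_2\|_{\rho^\star}^2,
\end{equation}
where the supremum includes all $m$ and the last norm is computed in either finite model.

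\subsection{Proof of Theorems \ref{thm:factor} and \ref{thm:necessary}(i)}
\label{app:factor}

Here $\psi:=\tilde r^\star$ is a function of the action alone, with squared norm $\sigma^2=\frac29\lambda^2\log^22$. In the \emph{null model}, each new state is drawn uniformly, independently of the past. This model belongs to $\mathfrak M_\tau$ and has $\RLS=\psi$.

In the \emph{memory model}, the state is $X_t=(A_{t-1},\dots,A_{t-\tau+1})$, and all states have the same label. It is exactly stationary after $\tau$ steps. We claim that its canonical reward is
\[
 R(X_t,A_t)=\frac1\Sigma\sum_{k=0}^{\tau-1}\gamma^k\psi(A_{t-k}),\qquad \Sigma:=\sum_{k=0}^{\tau-1}\gamma^{2k}.
\]
Indeed, the part of $Q_R(x,a)$ that depends on $a$ is $\Sigma^{-1}\sum_{k<\tau}\gamma^{2k}\psi(a)=\psi(a)$, as it is for $Q_{r^\star}$. This is \eqref{eq:forward}. Both $\bar R(X_{t+1})$ and $\gamma\E[R(X_t,A_t)\mid X_{t+1}]$ equal $\Sigma^{-1}\sum_{k=1}^{\tau-1}\gamma^k\psi(A_{t+1-k})$, which is \eqref{eq:backward}. Since $\sum_{k<\tau}\gamma^k\le2\Sigma$, all lifts belong to $\mathfrak M_\tau$. The actions are independent, so in every lift
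\[
 \min_{g\in\cG}\|g-\RLS\|_{\rho^\star}^2=\frac{\Sigma-1}{\Sigma^2}\,\sigma^2,\qquad \|\psi-\RLS\|_{\rho^\star}^2=\frac{\Sigma-1}\Sigma\,\sigma^2 .
\]
The measure $\rho^\star$ is the same in all these models. As $m\to\infty$, the averaged law of the data converges to that of the null model. Minkowski's inequality therefore gives, for every $N$ and every estimator,
\[
 \big(\E_{\mathrm{null}}\|\check R-\psi\|_{\rho^\star}^2\big)^{1/2}+\sup_{\text{lifts}}\big(\E\|\check R-\RLS\|_{\rho^\star}^2\big)^{1/2}\ge\Big(\frac{\Sigma-1}\Sigma\Big)^{1/2}\sigma .
\]
Under the hypothesis of Theorem~\ref{thm:factor}, the first term tends to zero, because $\psi\in\cG$. Thus $K(\Sigma-1)/\Sigma^2\ge(\Sigma-1)/\Sigma$, that is, $K\ge\Sigma$. For $\tau=2$, the same inequality shows that the maximal risk is at least $\gamma^2\sigma^2/(4(1+\gamma^2))$, which is Theorem~\ref{thm:necessary}(i). \qed

\subsection{Proof of Theorem \ref{thm:necessary}(ii)}

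The remaining models consist of excursions. An \emph{idle} state moves to a \emph{root} with probability $1/2$ and otherwise stays put, whatever the action. The root starts an excursion of fixed length, whose terminal state leads back to the idle state. The expert plays uniformly unless stated otherwise. These finite chains are irreducible and aperiodic, so Assumption~\ref{ass:mixing} holds for some $\tau$.

Let $\mathsf A=\{-1,1\}$ and $t=\tanh(\gamma\nu/\lambda)$. We define two models, indexed by $j=\pm1$. Action $a$ at the root leads to a middle state $(x,h)$ with $x=a$. Here $h=0$ if $a\ne j$, and $h$ is a uniform sign if $a=j$. The label omits $h$ and retains everything else. The next state is a terminal state $z=\pm1$, where the expert plays $\pi_z$. It is reached as follows.
\begin{itemize}
\item At $(x,0)$, the state $z$ is drawn with mean $-t$, independently of the action.
\item At $(x,h)$ with $h\ne0$, the expert plays $a'$ with probability $(1+tha')/2$, and $z=-ha'$.
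\end{itemize}
In both cases, after averaging over $h$, the middle action is uniform and independent of $z$, and $\E z=-t$. So the two models give the same law to labels and actions, and $z$ is independent of $x$.

Let $I>0$ be the divergence of $(\frac{1+t}2,\frac{1-t}2)$ from the uniform law, and let $\theta=\gamma\lambda I/(2(1+\gamma^2))$. Define $R_j$ to be $j\theta a$ at the root, $\gamma j\theta x$ at the middle states, $\tilde r^\star$ at the terminal states, and zero at the idle state.

Condition \eqref{eq:backward} holds at the middle states by construction. Elsewhere both of its sides vanish; at the terminal states this uses $\E[x\mid z]=0$. Condition \eqref{eq:forward} needs checking in two places. At $(x,h)$ with $h\ne0$, the part of $Q_{R_j-r^\star}$ that depends on the action is
\[
 -\lambda\operatorname{artanh}(t)\,ha'-\gamma\nu z=(-\gamma\nu+\gamma\nu)ha'=0 .
\]
At the middle state that follows the root action $a$, we have $\bar r^\star=\mathrm{const}+\lambda Ija/2$. So at the root this part is $ja\{\theta(1+\gamma^2)-\gamma\lambda I/2\}=0$.

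Hence $R_j$ is the canonical reward of model $j$, and it depends only on the label and the action. The root has mass $1/5$, so \eqref{eq:twopoint} gives a risk of at least $\theta^2/30=:c_\gamma\lambda^2$. \qed

\subsection{Proof of Theorem \ref{thm:necessary}(iii)}
\label{app:windows}

Let $\mathsf A=\{-1,1\}^2$. We define two models, indexed by $j\in\{1,2\}$, and write $j'=3-j$. Action $a=(a^1,a^2)$ at the root leads to the state $(1,x,h)$, where $h=a^{j'}$ and, given $a$, the signs $x^1,x^2$ are independent with means $a^1/2$ and $a^2/2$. The chain then moves deterministically through $(k,x,h)$, $k\le L-1$. From $(L-1,x,h)$ it moves, whatever the action, to a terminal state $(L,x,z)$, where the sign $z$ has mean
\[
 \E[z\mid x,h]=\tfrac14x^j+\tfrac13\big(x^{j'}-\tfrac12h\big)\in[-\tfrac34,\tfrac34].
\]
There the expert plays $\pi_z\otimes\pi_{-1}$, so \eqref{eq:nu} still holds. The label omits $h$ and retains everything else. In particular, all lifts of both models have the same policy. Since $\E[h\mid x]=x^{j'}/2$,
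\begin{equation}\label{eq:moments}
 \E[z\mid x]=\tfrac14(x^1+x^2),\qquad \E[z\mid a]=\tfrac18a^j .
\end{equation}

The laws of $(a,x)$ and of $(x,z)$ are thus the same in the two models. The position within the cycle is an autonomous chain that does not depend on $j$, and given this chain, different excursions are independent. A window of $L$ state--action pairs cannot contain both the root and the terminal state of one excursion. Its labels and actions therefore have the same law in the two models.

Put $\Sigma=1+\frac14\sum_{k=1}^L\gamma^{2k}\le L$ and $\theta=\gamma^L\nu/(8\Sigma)$. Define $R_j$ to be $\theta a^j$ at the root, $\gamma^k\theta x^j/2+\tilde r^\star$ at step $k=1,\dots,L$ of an excursion, and zero at the idle state.

Condition \eqref{eq:backward} holds at step $1$ because $\E[a^j\mid x,h]=x^j/2$. It holds at later steps because $x$ is part of the state. At the idle state and the root, both sides vanish. Condition \eqref{eq:forward} is automatic except at the root. There, by \eqref{eq:nu} and \eqref{eq:moments}, the part of $Q_{R_j-r^\star}$ that depends on the action is
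\[
 a^j\Big(\theta+\frac\theta4\sum_{k=1}^L\gamma^{2k}-\frac{\gamma^L\nu}8\Big)=0 .
\]
Hence $R_j$ is the canonical reward of model $j$, and it does not depend on $h$. The root and each step of the excursion have mass $1/(L+3)$, so
\[
 \|R_1-R_2\|_{\rho^\star}^2=\frac{2\theta^2\Sigma}{L+3}=\frac{\gamma^{2L}\nu^2}{32\,\Sigma\,(L+3)}\ge\frac{c\lambda^2\gamma^{2L}}{L^2}.
\]
The claim follows from \eqref{eq:twopoint}. \qed

\section{Further extensions and interpretations}

\paragraph{Other selection criteria.}
One may prefer the compatible reward that is closest to a prior guess, or that minimizes a weighted or non-quadratic cost. Let $\varphi(s,a,t)$ be a known measurable function, differentiable in $t$, with $\varphi(s,a,0)=0$. Suppose that its derivative $\dot\varphi$ satisfies, for some $M\ge1$ and all $t>t'$,
\[
 |\dot\varphi(s,a,0)|\le B,\qquad t-t'\le\dot\varphi(s,a,t)-\dot\varphi(s,a,t')\le M(t-t').
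\]
Let $R^\varphi$ be the unique minimizer of $\E\,\varphi(Z_1,R(Z_1))$ over $r^\star+\Ran\cM$. Put $m=1/(1+M)$ and $w_R(s,a)=m\,\dot\varphi(s,a,R(s,a))$, and define
\begin{align*}
 \widehat\Psi(R,g)&:=\ip{\widehat e[w_R-w_g]}{R-\widehat r}_N+\ip{R-g}{w_R-\widehat e[w_R]}_N,\\
 \widehat R^\varphi&\in\argmin_{R\in\cG}\max_{g\in\cG}\Big\{\widehat\Psi(R,g)-\frac m2\|R-g\|_N^2\Big\}.
\end{align*}

\begin{theorem}\label{thm:convex}
Let Assumptions~\ref{ass:bounded} and~\ref{ass:mixing} hold with $R^\varphi$ in place of $\RLS$, and let $\pi^\star\in\cF$ and $R^\varphi\in\cG$. With probability at least $1-\delta$,
\[
 \|\widehat R^\varphi-R^\varphi\|_{\rho^\star}^2\le CB^2(M^2H^2+\tau)\,\frac{D+\log(1/\delta)}N .
\]
\end{theorem}

\begin{proof}
Rescale so that $B=1$. First-order optimality gives $w_{R^\varphi}\perp\Ran\cM$. For $R,g\in\cG$ we have $|w_R|\le1$ and $|w_R-w_g|\le|R-g|$. Apply Proposition~\ref{prop:traces} with $u=R^\varphi-r^\star$, $w=w_{R^\varphi}$, the class of all functions $R^\varphi-g$ and $w_{R^\varphi}-w_g$, and $\eta$ a small absolute multiple of $m$. By \eqref{eq:a} and \eqref{eq:b},
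\[
 |\widehat\Psi(R^\varphi,g)|\le\frac m4\|R^\varphi-g\|_N^2+\frac{C\varepsilon^2}m,\qquad g\in\cG .
\]
So the minimax criterion is at most $C\varepsilon^2/m$ at $R^\varphi$. The traces cancel in the sum
\[
 \widehat\Psi(R,g)+\widehat\Psi(g,R)=\ip{R-g}{w_R-w_g}_N\ge m\|R-g\|_N^2 .
\]
Taking $R=\widehat R^\varphi$ and $g=R^\varphi$ shows that the criterion at $\widehat R^\varphi$ is at least $\frac m4\|\widehat R^\varphi-R^\varphi\|_N^2-C\varepsilon^2/m$. Hence $\|\widehat R^\varphi-R^\varphi\|_N^2\lesssim\varepsilon^2/m^2$. It remains to apply \eqref{eq:transfer}, whose proof is valid with $R^\varphi$ in place of $\RLS$.
\end{proof}

Anchor-action normalizations are not defined by a criterion of this kind, and the theorem does not cover them.

\paragraph{Connection to Bellman residual minimization.}
Write $\RLS=r^\star+f^\star-\gamma\MKQ f^\star$, so that $f^\star$ minimizes a squared Bellman residual. Our estimator recovers the optimal residual without recovering the minimizer. The function $f^\star$ appears only in Step 2 of the proof of Proposition~\ref{prop:traces}, as one fixed bounded function, and so its complexity costs nothing. The models of Appendix~\ref{app:windows} show the difference. There $\RLS$ is one of two known functions, whereas $f^\star$ depends on the hidden sign $h$, and through it on the unknown map $\chi$.

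\end{document}
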